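# Lossless Backtracking Line Search

Claude

*Autonomous unpublished manuscript*

**Abstract.** On an $L$-smooth problem, the Armijo condition and the descent lemma hold for all step-sizes up to a threshold $\bar\alpha$ that depends on the unknown $L$. Cavalcanti, Lessard and Wilson prove that regular and adaptive backtracking, started from $\alpha_0=\kappa\bar\alpha$, return a feasible step-size of at least $\rho\bar\alpha$ in about $\log_{1/\rho}\kappa$ evaluations. Geometric bisection needs $\log_2\log_{1/\rho}\kappa$. Both counts diverge as $\rho\to1$. We remove the factor $\rho$ for the Armijo condition. For any function with Lipschitz gradient, convex or not, we find a feasible step-size of at least $\bar\alpha$ from $(1+o(1))\log_2\log_2\kappa$ function values, knowing neither $L$ nor $\kappa$. We also characterize, up to an additive constant, every evaluation bound that a deterministic procedure can attain. For the proximal descent lemma the factor cannot be removed, and its cost is $\log_2\log_2\frac1{1-\rho}\pm O(1)$ evaluations. For the Armijo condition under one-sided smoothness, the cost has one more logarithm.

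## 1 Introduction

Many algorithms for the problem $\min_x F(x)$ move from $x_k$ to $x_k+\alpha_kd_k$. A line search chooses $\alpha_k$ by shrinking an initial guess $\alpha_0$ until a criterion holds. Its guarantee has two parts: how many evaluations it spends, and how long a step it returns.

Cavalcanti, Lessard and Wilson (2025), henceforth CLW, let the shrinking factor depend on how badly the criterion fails. Let $\bar\alpha$ be the threshold up to which smoothness guarantees the criterion, let $\kappa=\alpha_0/\bar\alpha$, and fix $\rho<1$. Their main theorems give a step-size of at least $\min(\alpha_0,\rho\bar\alpha)$ with $\lfloor\log_{1/\rho}\kappa\rfloor+1$ evaluations per call started from $\alpha_0$. Regular backtracking has the same bounds, and the factor $\rho$ carries over to the convergence rate of the base method.

We show that the size of the violation supports a stronger guarantee. The plan is

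> *to locate the scale of the step-size by pass/fail tests, and then to use the measured violations to certify that a feasible step-size is no smaller than the unknown threshold.*

**Contributions.** Write $\lg=\log_2$ and $\lambda=\lg\lg\frac1{1-\rho}$.

- For the Armijo condition with Lipschitz gradients, we attain $\rho=1$ with doubly logarithmically many evaluations (Theorem 1).
- We treat one-sided smoothness and the descent lemma under exactly the hypotheses of CLW (Theorems 2 and 3).
- We prove that the dependence on $\kappa$ and the dependence on $\rho$ are each optimal, even among procedures that query gradients at arbitrary points (Theorems 4 and 5).
- We recover the standard known-$L$ rates of gradient descent and its accelerated variant, constants included (Corollary 2).

For $3/4\le\rho<1$ and $\kappa\ge4$, the counts per call compare as follows, up to additive constants.

| Procedure | Evaluations | Allows $\rho=1$ |
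|---|---|---|
| Regular or adaptive backtracking (CLW) | $\log_{1/\rho}\kappa$ | no |
| Geometric bisection, $\kappa$ known (Oliveira & Takahashi, 2021) | $\lg\lg\kappa+\lg\frac1{1-\rho}$ | no |
| Theorem 1: Armijo, Lipschitz gradient | $(1+o(1))\lg\lg\kappa$ | **yes** |
| Theorem 2: Armijo, one-sided smoothness | $(1+o(1))\lg\lg\kappa+\lg\lambda$ | impossible |
| Theorem 3: descent lemma | $(1+o(1))\lg\lg\kappa+\lambda$ | impossible |

Here "impossible" means that no deterministic procedure has an evaluation bound depending only on $\kappa$.

## 2 Lossless backtracking

### 2.1 Line search: criteria, thresholds and accuracy

Let $D_F(x;u)=F(x+u)-F(x)-\langle\nabla F(x),u\rangle$. We call $F$ *upper $L$-smooth* if $D_F(x;u)\le\frac L2\|u\|^2$ for all $x,u$. CLW use this one-sided inequality in place of the usual assumption that $\nabla F$ is $L$-Lipschitz. The two agree for convex functions. For nonconvex functions the one-sided condition is weaker, so we cover both.

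**Armijo condition.** Fix $c\in(0,1)$, a point $x$, and a direction $d$ with $\sigma=-\langle\nabla F(x),d\rangle>0$. The condition of Armijo (1966) is $F(x+\alpha d)\le F(x)-c\sigma\alpha$. Set
$$g(\alpha)=\frac{D_F(x;\alpha d)}{(1-c)\sigma\alpha},\qquad \bar\alpha=\frac{2(1-c)\sigma}{L\|d\|^2}.$$

**Descent lemma.** Let $F=f+\psi$, with $f$ convex and upper $L$-smooth and $\psi$ convex and continuous. Fix $y$, and let
$$p_\alpha=\operatorname{prox}_{\alpha\psi}(y-\alpha\nabla f(y)),\qquad u_\alpha=p_\alpha-y.$$
The criterion is $D_f(y;u_\alpha)\le\|u_\alpha\|^2/(2\alpha)$. If some $u_\alpha$ vanishes, then $y$ minimizes $F$, all $u_\alpha$ vanish, and $\alpha_0$ is accepted. Otherwise set
$$\ell(\alpha)=\frac{2D_f(y;u_\alpha)}{\|u_\alpha\|^2},\qquad g(\alpha)=\alpha\ell(\alpha),\qquad\bar\alpha=\frac1L.$$

In both cases, one evaluation of the criterion yields $g(\alpha)$, and $\alpha$ is *feasible* exactly when $g(\alpha)\le1$. Upper smoothness gives
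$$g(\alpha)\le\alpha/\bar\alpha.\tag{1}$$

**Definition 1.** For $\rho\in(0,1]$, a step-size is *$\rho$-accurate* if it is feasible and at least $\min(\alpha_0,\rho\bar\alpha)$. It is *lossless* if it is $1$-accurate.

### 2.2 Bracketing and certifying

A *bracket* is a pair of tested step-sizes $a<b$ with $a$ feasible and $b$ infeasible. Testing $\sqrt{ab}$ replaces the ratio $b/a$ by its square root, whether or not the feasible set is an interval.

**Definition 2.** A *budget* is a nondecreasing map $N$ from the positive integers to themselves with $\sum_n2^{-N(n)}\le1$.

Two examples are the code lengths of Elias (1975):
$$N_1(n)=2\lfloor\lg n\rfloor+1,\qquad N_2(n)=\lfloor\lg n\rfloor+2\lfloor\lg(1+\lfloor\lg n\rfloor)\rfloor+1.$$

Each of our procedures tests $\alpha_0$ and returns it if it is feasible. Otherwise it proceeds in three stages.

1. Find a bracket $(2^{-i}\alpha_0,2^{1-i}\alpha_0)$ with at most $N(i)$ tests (Lemma 1).
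2. Narrow it by a fixed number of geometric bisections.
3. Choose a point of the bracket by a rule specific to the criterion.

Values already computed are reused.

### 2.3 Related work

In our notation, the adaptive update of CLW is $\alpha\leftarrow\rho\alpha/g(\alpha)$ for both criteria, apart from a numerical safeguard. Their step-size bound rests on $\alpha/g(\alpha)\ge\bar\alpha$, and we use the same observation. The update is related to classical quadratic interpolation (Nocedal & Wright, 2006, Ch. 3).

The closest work on evaluation counts is by Oliveira and Takahashi (2021). They assume that the feasible set is an interval whose endpoint has a known lower bound, and they locate the endpoint within a factor $\rho$ by geometric bisection. They also state a faster asymptotic rate at a simple root of a $C^1$ criterion, which is not a uniform worst-case bound. Neither result gives $\rho=1$. Algorithm 1 below can be appended to their search at a cost of two evaluations. Geometric bisection of step-sizes also appears in Neumaier and Kimiaei (2023) and in Carmon and Hinder (2022). Fridovich-Keil and Recht (2020) and Orseau and Hutter (2023) address the different task of approximate minimization along the line.

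Stage 1 is classical unbounded search, whose link with Kraft's inequality was developed by Bentley and Yao (1976), Knuth (1981) and Stout (1982). Their lower bounds concern binary replies, whereas a line search sees real values. To handle these, we use resisting oracles in the manner of Nemirovski and Yudin (1983). The new ingredients are the rules of stage 3 and the hard instances.

### 2.4 Case study: Armijo condition

Write $g[\alpha,\beta]=(g(\beta)-g(\alpha))/(\beta-\alpha)$. One bisection in stage 2 gives $b=\sqrt2a$.

> **Algorithm 1.** Input: a bracket with $b\le\sqrt2\,a$.
> 1. Set $s=a/\max\{g(a),a/b\}$. If $s$ is feasible, return $s$.
> 2. Set $z=\max\{a,1/g[a,s]\}$. If $z$ is feasible, return $z$.
> 3. Return $a$.

The algorithm has no tolerance parameter. A variant for one-sided smoothness appears in the proof of Theorem 2.

### 2.5 Case study: descent lemma

Four bisections in stage 2 give $b=2^{1/16}a$.

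> **Algorithm 2.** Input: a bracket with $b\le2^{1/16}a$, and $\rho<1$. Set $\beta=b$ and $\delta_-=1$, and repeat:
> 1. Set $\delta=1-1/g(\beta)$.
> 2. If $\delta\le1-\rho$ or $\delta\ge9\delta_-^2$, set $z=\max\{a,(1-\delta)^2\beta\}$ and stop, returning $z$ if it is feasible and $a$ if it is not.
> 3. Set $\beta\leftarrow\max\{a,(1-\delta)\beta\}$ and $\delta_-\leftarrow\delta$. If $\beta$ is feasible, return it.

## 3 Motivation and theoretical results

The difficult case is a function that is almost quadratic along the search path. Then $\bar\alpha$ can be arbitrarily close to the largest feasible step-size. If the trial $s$ of Algorithm 1 narrowly fails, the secant slope $g[a,s]$ certifies a further retreat to $z$. If $z$ fails too, the function must bend sharply downward. This forces $L$ to be so large that $a$ already exceeds $\bar\alpha$.

Algorithm 2 runs the CLW update with $\rho=1$ for as long as the violations shrink quadratically. When they stop doing so, the observed curvature is far enough below $L$ to justify a doubled correction.

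### 3.1 The scope of the guarantees

CLW give a quadratic on which regular backtracking reaches the largest feasible step-size in one adjustment. Thus no procedure improves on it on every instance. Our comparisons concern the worst case over a function class. In that sense the separation is strict. Example 1 shows that adaptive backtracking can need $\Omega(\log\kappa)$ evaluations for fixed $\rho<1$, and can run forever for $\rho=1$. Example 2 shows that no bounded number of pass/fail tests gives a lossless step-size.

### 3.2 Theoretical results

Fix a budget $N$, and put $\kappa=\alpha_0/\bar\alpha$ and $n=\max\{1,\lceil\lg\kappa\rceil\}$. The procedures are given neither $L$ nor $\kappa$. All proofs are in Appendix A.

**Nonconvex problems.** The main result is the following.

**Theorem 1 (Armijo).** *Let $\nabla F$ be $L$-Lipschitz and let $d$ be a descent direction. The procedure of Section 2.4 returns a step-size $\alpha\ge\min(\alpha_0,\bar\alpha)$ satisfying the Armijo condition after at most $N(n)+4$ evaluations. For $N=N_2$, this is $\lg\lg\kappa+O(\lg\lg\lg\kappa)$ as $\kappa\to\infty$.*

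For example, with $\kappa=10^4$ and $N=N_1$, eleven evaluations give $\rho=1$. The bound of CLW is $88$ for $\rho=0.9$ and $917$ for $\rho=0.99$.

**Theorem 2 (Armijo, one-sided smoothness).** *Let $F$ be upper $L$-smooth, let $d$ be a descent direction, and let $\rho\in[3/4,1)$. A $\rho$-accurate step-size can be found with at most $N(n)+\lceil\lg\lambda\rceil+5$ evaluations.*

For a whole run, assume as in CLW that the directions are *gradient related*: for some $c_1,c_2>0$,
$$-\langle\nabla F(x_k),d_k\rangle\ge c_1\|\nabla F(x_k)\|^2,\qquad \|d_k\|\le c_2\|\nabla F(x_k)\|.$$
Every call then has $\bar\alpha\ge\bar\alpha_*:=2(1-c)c_1/(Lc_2^2)$. Let $\kappa_*=\alpha_0/\bar\alpha_*$.

**Corollary 1.** *Let $\nabla F$ be $L$-Lipschitz, let the directions be gradient related, and let $\kappa_*>1$. Use the procedure of Theorem 1.*

*(a) If every call starts from $\alpha_0$, then all step-sizes are at least $\bar\alpha_*$, and $k$ calls cost at most $k(N(\lceil\lg\kappa_*\rceil)+4)$ evaluations.*

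*(b) Take $N=N_1$ and $\rho\in(0,1]$. Start each call from the previous output, multiplied by $\rho$ if the previous call rejected its first trial. Then all step-sizes are at least $\rho\bar\alpha_*$, and $k$ calls cost at most*
$$k+4M+2M\lg\Big(1+\frac{\lg\kappa_*}{M}\Big)$$
*evaluations, where $M=\min\{k,\lceil\log_{1/\rho}\kappa_*\rceil\}$ for $\rho<1$ and $M=k$ for $\rho=1$.*

**Convex problems.**

**Theorem 3 (Descent lemma).** *Let $f$ be convex and upper $L$-smooth, let $\psi$ be convex and continuous, and let $\rho\in[3/4,1)$. The procedure of Section 2.5 returns a feasible $\alpha\ge\min(\alpha_0,\rho/L)$ after at most $N(n)+\lceil\lambda\rceil+6$ evaluations.*

**Corollary 2.** *Let $F$ be convex with $L$-Lipschitz gradient and minimizer $x^*$. Use the procedure of Theorem 1 with $c=1/2$ and any $\alpha_0\ge1/L$. Gradient descent satisfies*
$$F(x_k)-F(x^*)\le\frac{L\|x_0-x^*\|^2}{2k}.$$
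*If $F$ is $m$-strongly convex, each iteration multiplies this gap by at most $1-m/L$. The accelerated method (FISTA with $\psi=0$), with each call started from the previous output, satisfies*
$$F(x_k)-F(x^*)\le\frac{2L\|x_0-x^*\|^2}{(k+1)^2}.$$

The corresponding rates for backtracking have $L/\rho$ in place of $L$.

**Lower bounds.** Here a procedure is any deterministic algorithm. It knows the criterion, $\alpha_0$, $\rho$, the base point, and $d$ or $\psi$. It receives the value and gradient of the smooth function at the base point for free. One evaluation reveals the value and gradient at any point it chooses. It need not test its output.

**Theorem 4 (Dependence on $\kappa$).** *Fix either criterion and $\rho\in(0,1]$. Suppose that a procedure is $\rho$-accurate on all convex functions on $\mathbb R$ with Lipschitz derivative. Suppose also that, for every $n$, it uses at most $N(n)$ evaluations whenever $\kappa\le2^n$, with $N$ nondecreasing. Then $\sum_n2^{-N(n)}<\infty$.*

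*Even a procedure that is given a bound $K\ge\kappa$ needs $\lg\lg K-O(1)$ evaluations in the worst case, with a constant depending only on $\rho$ and $c$.*

If the series converges, then $N$ plus a constant is a budget. Theorems 1 and 4 therefore settle the Armijo problem with Lipschitz gradients. For every $\rho\in(0,1]$, a nondecreasing bound $N$ is attainable up to an additive constant **if and only if** $\sum_n2^{-N(n)}<\infty$.

**Theorem 5 (Dependence on $\rho$).** *Let $\rho\in[3/4,1)$, and suppose it is known that $\kappa\le2$. In the worst case, a $\rho$-accurate procedure needs at least*

*(a) $\lg\lambda-3$ evaluations for the Armijo condition on upper smooth functions on $\mathbb R$;*

*(b) $\lambda-6$ evaluations for the descent lemma on $\mathbb R^2$, with $\psi(x)=2|x_1-1|$.*

*In particular, no finite bound is possible for $\rho=1$ in either setting.*

## 4 Future work and limitations

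The results assume exact function values, and we report no experiments. For moderate $\rho$, plain bisection is about as cheap as our procedures. For fixed $\rho<1$ and long warm-started runs, the count $k+O(\log_{1/\rho}\kappa_*)$ of CLW is already close to one evaluation per call. Corollary 1(b) matches its order without improving it.

Two questions remain. We prove separately that each term in Theorems 2 and 3 is necessary, but not that the two costs must add. We also do not treat randomized procedures.

## A Examples and proofs

### A.1 Examples

Both examples use $x=0$, $d=1$ and $c=1/2$. The Armijo condition then coincides with the descent lemma for $\psi=0$.

**Example 1 (Adaptive backtracking).** The function $F(\alpha)=-\alpha+\alpha^2/(1+|\alpha|)$ is convex with $L=2$. Here $g(\alpha)=2\alpha/(1+\alpha)<2$, so the feasible set is $(0,1]$. Every adaptive factor exceeds $\rho/2$, so at least $\log_{2/\rho}\alpha_0$ adjustments are needed. For $\rho=1$, the update sends $\alpha>1$ to at least $(1+\alpha)/2>1$, and the search never ends.

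**Example 2 (Pass/fail tests).** For $F(\alpha)=-\alpha+L\alpha^2/2$, the feasible set is $(0,\bar\alpha]$. A procedure making $q$ pass/fail tests has at most $2^q$ possible outputs. When $\bar\alpha\le\alpha_0$, an output $\alpha$ is $\rho$-accurate only if $\bar\alpha\in[\alpha,\alpha/\rho]$. Covering $[\alpha_0/K,\alpha_0]$ requires $2^q\ge\log_{1/\rho}K$, and it is impossible for $\rho=1$ and $K>1$.

### A.2 Bracketing

We include the classical argument to show that it does not need feasibility to be monotone in the step-size.

**Lemma 1.** *Suppose $\alpha_0$ has been found infeasible. One can find a bracket $(2^{-i}\alpha_0,2^{1-i}\alpha_0)$ with $1\le i\le n$ using at most $N(i)$ further tests.*

*Proof.* Identify the index $i$ with the step-size $2^{-i}\alpha_0$. By (1), all indices $i\ge n$ are feasible. Let $S_i=\sum_{j=1}^i2^{-N(j)}$ and $J_i=[S_{i-1},S_i]$. Since $N$ is nondecreasing, each $J_i$ is a dyadic interval.

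Maintain a dyadic interval $[l,r]$, initially $[0,1]$, with two properties:

- $l=S_j$ for an index $j$ found infeasible;
- either $r\ge S_\infty$, or $r=S_{j'}$ for an index $j'$ found feasible.

Thus $[l,r]\supseteq J_{j+1}$ and $j+1\le n$. If $[l,r]=J_{j+1}$, stop with $i=j+1$.

Otherwise, the midpoint of $[l,r]$ is not interior to any $J_i$, since a dyadic interval with this midpoint in its interior contains $[l,r]$. If the midpoint is at least $S_\infty$, keep the left half. If not, it equals some $S_i$; test $i$ and keep the half that preserves the two properties.

The length never falls below $2^{-N(n)}$, so the process stops. It stops at $J_i$ after exactly $N(i)$ halvings, each costing at most one test. ∎

### A.3 Armijo condition

Let $H(\alpha)=\alpha(g(\alpha)-1)$, with $H(0)=0$. Up to an affine function, $H(\alpha)$ equals $F(x+\alpha d)/((1-c)\sigma)$. Write $H[\cdot,\cdot,\cdot]$ for its second divided differences.

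Upper smoothness makes $\alpha^2/\bar\alpha-H(\alpha)$ convex. Hence
$$g[\alpha,\beta]=H[0,\alpha,\beta]\le1/\bar\alpha\qquad(0<\alpha<\beta).\tag{2}$$
If $\nabla F$ is $L$-Lipschitz, then $\alpha^2/\bar\alpha+H(\alpha)$ is also convex. Hence
$$-H[\alpha,\beta,\gamma]\le1/\bar\alpha\qquad(\alpha<\beta<\gamma).\tag{3}$$

**Proof of Theorem 1.** If $\alpha_0$ is feasible, there is nothing to prove. Otherwise we spend one test on $\alpha_0$, at most $N(n)$ in Lemma 1, one on bisection, and at most two in Algorithm 1. Every output is feasible, so it remains to show that it is at least $\bar\alpha$.

*Line 1.* We have $a\le s\le b$. If $s$ is feasible, then $s\ne b$, so $s=a/g(a)\ge\bar\alpha$ by (1).

Suppose $s$ is infeasible. Rescale step-sizes so that $s=1$, which preserves (1)–(3). Then
$$1/\sqrt2\le a<1,\qquad g(a)\le a,\qquad g(1)>1.\tag{4}$$
Put $\eta=1-a$. The inequality $2a^2\ge1$ is equivalent to
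$$\frac{a-\eta}{\eta}\ge\frac1a.\tag{5}$$

*Line 2.* Let $w=1-g(a)\ge\eta$ and $\delta=g(1)-1>0$. Then $g[a,1]=(w+\delta)/\eta>1$, and (2) gives $z\ge\bar\alpha$.

*Line 3.* Now $z$ is infeasible, so $a<z=\eta/(w+\delta)<1$. We have
$$H(a)=-aw,\qquad H(z)>0,\qquad H(1)=\delta,\qquad 1-z\ge\frac{\delta}{w+\delta}.$$
Consequently
$$H[a,z]>\frac{a\eta}{z-a},\qquad H[z,1]<w+\delta=\frac\eta z.$$
By (3) and (5),
$$\frac1{\bar\alpha}\ge\frac{H[a,z]-H[z,1]}{\eta}>\frac a{z-a}-\frac1z\ge\frac a\eta-1\ge\frac1a.$$
For the third inequality, the difference of the two sides is
$$(1-z)\Big(\frac{a}{(z-a)\eta}-\frac1z\Big),$$
which is nonnegative because $a\ge\eta$ and $z\ge z-a$. Thus $a>\bar\alpha$. ∎

**Proof of Theorem 2.** Proceed as above through line 1 of Algorithm 1, whose analysis uses only (1). If $s$ is infeasible, normalize as in (4). In particular $\bar\alpha<1$.

Let $I=\lceil\lambda\rceil$ and $t_i=\eta^{2^i}$ for $0\le i\le I$. Then $1-t_0=a$ and $t_I\le2^{-2^I}\le1-\rho$. Test $1-t_I$. If it is feasible, return it; it exceeds $\rho\bar\alpha$.

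Otherwise bisect over the indices $0,\dots,I$. After at most $\lceil\lg I\rceil=\lceil\lg\lambda\rceil$ tests, we have $t=t_i$ such that $a'=1-t$ is feasible and $b'=1-t^2$ is infeasible.

Put $e(\alpha)=g(\alpha)-\alpha$. Let $\gamma$ be the larger of $e[a,b']$ and $e[a,a']$, omitting the latter if $a'=a$. Since $e(a)\le0$ and $e(b')>t^2$,
$$\gamma>t^2/\eta,\qquad e(a')\le\gamma\eta.$$
Test $z=\max\{a',1/(1+\gamma)\}$, which is at least $\bar\alpha$ by (2). Return $z$ if it is feasible, and $a'$ otherwise.

In the latter case, $a'<z=1/(1+\gamma)<1$ and $e(z)>1-z=\gamma z>\gamma a$. Since $z-a'<t$, inequalities (2) and (5) give
$$\frac1{\bar\alpha}-1\ge e[a',z]>\frac{\gamma(a-\eta)}t>\frac{t(a-\eta)}\eta\ge\frac ta\ge\frac1{a'}-1.$$
So $a'>\bar\alpha$.

Outside Lemma 1 and the index bisection, there are at most five tests: $\alpha_0$, the geometric midpoint, $s$, $1-t_I$ and $z$. ∎

**Proof of Corollary 1.** Part (a) is Theorem 1 applied to each call.

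For (b), a call that rejects its first trial starts above $\bar\alpha_*$ and returns at least $\bar\alpha_*$. This gives the step-size bound. The $j$th rejecting call starts at or below $\rho^{j-1}\alpha_0$, so the number $M'$ of rejecting calls is at most $M$. If $M'=0$, the cost is $k$.

Otherwise, let $i_1,\dots,i_{M'}$ be the bracket indices of these calls. The $j$th returns at most $2^{1-i_j}$ times its starting value, so $\sum_j(i_j-1)\le\lg\kappa_*$. By concavity, the total cost is at most
$$k+\sum_j(N_1(i_j)+3)\le k+4M'+2M'\lg\Big(1+\frac{\lg\kappa_*}{M'}\Big).$$
The right side increases with $M'$. ∎

### A.4 Descent lemma

Define $r(\alpha)=\sqrt{1-\ell(\alpha)/L}$. The next lemma combines the square-root inequality of Glaeser (1963) with standard monotonicity properties of the proximal path.

**Lemma 2.** *If $0<\beta<\alpha$ and $\varepsilon=1-\beta/\alpha$, then*
$$\frac{\ell(\beta)-\ell(\alpha)}L\le\varepsilon\,(2r(\beta)+\varepsilon).$$

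*Proof.* Let $h(u)=\frac L2\|u\|^2-D_f(y;u)\ge0$. Convexity of $f$ gives
$$h(u+e)\le h(u)+\langle\nabla h(u),e\rangle+\tfrac L2\|e\|^2.$$
Minimizing the right side over $e$ shows that $\|\nabla h(u)\|^2\le2Lh(u)$. Substituting this back shows that $\sqrt{2h/L}$ is $1$-Lipschitz. Its value at $u_\alpha$ is $r(\alpha)\|u_\alpha\|$.

Now let $e=u_\alpha-u_\beta$. We have $-u_\alpha/\alpha\in\nabla f(y)+\partial\psi(p_\alpha)$, and likewise for $\beta$. Monotonicity of $\partial\psi$ gives $\|e\|^2\le\varepsilon\langle u_\alpha,e\rangle$. It follows that $\|e\|\le\varepsilon\|u_\alpha\|$ and $\|u_\beta\|\le\|u_\alpha\|$. Therefore
$$r(\alpha)\|u_\alpha\|\le r(\beta)\|u_\beta\|+\|e\|\le(r(\beta)+\varepsilon)\|u_\alpha\|.$$
Divide by $\|u_\alpha\|$ and square. ∎

**Proof of Theorem 3.** Assume $\alpha_0$ is infeasible. Reaching Algorithm 2 takes at most $N(n)+5$ tests, and then $a/b\ge2^{-1/16}>22/23$.

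*Number of evaluations.* Let $\delta_j$ be the value of $\delta$ in pass $j=0,1,\dots$. If $\delta_0\ge1/23$, the algorithm returns $a$ with no new test. Otherwise, every pass $j$ that reaches line 3 satisfies
$$1-\rho<\delta_j\le\tfrac19(9\delta_0)^{2^j}<2^{-2^j},$$
so $j<\lambda$. Hence line 3 costs at most $\lceil\lambda\rceil$ tests in total. Line 2 costs at most one.

*Accuracy.* Every output is feasible and at least $a$, so we may assume $a<1/L$. Any infeasible $\beta\le b$, with $\delta=1-1/g(\beta)$, then satisfies
$$a<1/L\le1/\ell(\beta)=(1-\delta)\beta<b.$$
This shows that outputs of line 3 are at least $1/L$. It also shows that
$$r(\beta)^2<1/23\quad\text{for every infeasible }\beta\le b.\tag{6}$$

Suppose the algorithm stops in line 2, and write $r=r(\beta)$. Then
$$z\ge(1-\delta)^2\beta=\frac{1-\delta}{(1-r^2)L}.$$
If $\delta\le1-\rho$, this gives $z\ge\rho/L$.

Otherwise $\delta\ge9\delta_-^2$, so this is not the first pass. The preceding trial $\beta_-$ satisfies $\beta=(1-\delta_-)\beta_-$ and $\ell(\beta_-)=1/\beta=(1-\delta)\ell(\beta)$. Lemma 2 gives
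$$\delta(1-r^2)\le2r\delta_-+\delta_-^2.$$
If $r^2<\delta$, the right side is at most $7\delta/9$, which contradicts (6). Thus $r^2\ge\delta$ and $z\ge1/L$.

It remains to show that $z$ is feasible, and is therefore the output. If it is not, then $z=(1-\delta)^2\beta>a$ and $\ell(z)>1/z=\ell(\beta)/(1-\delta)$. Moreover, $\varepsilon=1-z/\beta\le\min\{2\delta,1/23\}$. By Lemma 2 and (6),
$$\frac{22}{23}\delta<\frac{\delta\,\ell(z)}L<\frac{\ell(z)-\ell(\beta)}L\le2\delta\Big(\frac2{\sqrt{23}}+\frac1{23}\Big).$$
This simplifies to $5<\sqrt{23}$, a contradiction. ∎

### A.5 Lower bounds

**Proof of Theorem 4.** Take $x=0$, $d=1$ and $\alpha_0=1$. All our functions have $F'(0)=-1$, so the descent lemma with $\psi=0$ is the case $c=1/2$.

*Step 1: functions from measures.* For $t>0$, define the convex $C^1$ function
$$R_t(\alpha)=\begin{cases}0,&\alpha\le t/2,\\(\alpha-t/2)^2/(2t),&t/2\le\alpha\le3t/2,\\\alpha-t,&\alpha\ge3t/2.\end{cases}$$
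We identify a finitely supported probability measure $\mu$ on $(0,\infty)$ with the convex function
$$F_\mu(\alpha)=-\alpha+2\int R_t(\alpha)\,d\mu(t).$$
Two measures supported in $[l,u]$ with equal mass and mean contribute the same value and derivative outside $(l/2,3u/2)$.

Suppose the smallest atom $t$ of $\mu$ satisfies $t\le1$ and has mass at least $3/4$. We may take $L=2/t$, so $\bar\alpha=(1-c)t$. Also $F_\mu(\alpha)\ge(\alpha-3t)/2$. Every $\rho$-accurate step-size therefore lies in $[\rho(1-c)t,3t]$. Put $B=4/(\rho(1-c))$. Two such measures whose smallest atoms differ by a factor of at least $B$ have no accurate step-size in common.

*Step 2: a family that requires $j$ queries.* Write $\nu^{(m)}$ for the dilation of $\nu$ by $m$, and $\delta_u$ for the point mass at $u$. For $0<m<1<u$, define
$$T_{m,u}\nu=(1-w)\nu^{(m)}+w\delta_u,\qquad w=\frac{1-m}{u-m}\le\frac1u.$$
This map sends probability measures of mean one to probability measures of mean one. Set
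$$u_j=2^{j+3},\qquad l_0=1,\qquad q_j=\frac{l_j}{Bu_j},\qquad l_{j+1}=q_jl_j,$$
and define
$$\mathcal M_0=\{\delta_1\},\qquad\mathcal M_{j+1}=\mathcal M_j\cup T_{q_j,u_{j+1}}\mathcal M_j.$$
By induction, members of $\mathcal M_j$ have mean one and support in $[l_j,u_j]$. Their smallest atoms differ pairwise by a factor of at least $B$, and each has mass at least $1-\sum_{i\ge1}1/u_i=7/8$. The recursion gives $\lg(1/l_j)=O(2^j)$.

A *copy* of $\mathcal M_j$ is a family of probability measures $\{\mu_0+p\nu^{(m)}:\nu\in\mathcal M_j\}$ with $\mu_0$, $p>0$ and $m$ fixed. A copy of $\mathcal M_{j+1}$ consists of two copies of $\mathcal M_j$. The members of the first agree outside $m\,(l_j/2,3u_j/2)$, and those of the second agree outside $mq_j\,(l_j/2,3u_j/2)$. These intervals are disjoint, so any query gets the same reply from all members of one of the two copies. Hence, against any procedure, some two members of a copy of $\mathcal M_j$ give identical replies to the first $j-1$ queries.

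*Step 3: placing the families at separate scales.* For $i\ge1$, let
$$m_i=\frac{l_i}{Bu_{i+1}},\qquad T_i=T_{m_i,u_i},\qquad P_i=\prod_{j=1}^{i-1}m_j,\qquad\mathcal F_i=T_1\cdots T_{i-1}\mathcal M_i.$$
The family $\mathcal F_i$ is a copy of $\mathcal M_i$. Its smallest atoms lie in $[P_il_i,P_i]$, differ pairwise by a factor of at least $B$, and have mass at least $(7/8)^2>3/4$. On $\mathcal F_i$ we have $\lg\kappa\le C2^i$, for an integer $C=C(\rho,c)$. By Steps 1 and 2, some member requires at least $i$ queries. This proves the second assertion.

Let $w_i=2P_iu_i$ and $W_i=[w_{i+1},w_i)$. Since $w_{i+1}\le P_il_i/2$, every member of $\mathcal F_i$ equals $-\alpha$ to the left of $W_i$. For $k\ge i$, every member of $\mathcal F_k$ has the form $T_1\cdots T_{i-1}\nu$, where $\nu$ has mean one and support in $(0,u_i]$. All these functions agree on $[w_i,\infty)$. So there is a single function $G$ on $(0,\infty)$ such that, for each $i$, all members of $\mathcal F_i$ equal $G$ to the right of $W_i$.

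*Step 4: a prefix code.* The members of $\mathcal F_i$ agree outside $W_i$, so an accurate procedure must query $W_i$. Let $\tau_i$ be the number of queries it makes before doing so. These queries eliminate no member, so Step 2 gives
$$N(C2^i)\ge\tau_i+i.$$

Let $O_i$ be the oracle that replies according to $G$ on $[w_{i+1},\infty)$, recording bit 1, and according to $-\alpha$ elsewhere, recording bit 0. It agrees with $\mathcal F_i$ outside $W_i$, and with $\mathcal F_{i+1}$ outside $W_{i+1}$. Run against $O_i$, the procedure therefore queries both windows within its first $e_i=1+\max\{\tau_i,\tau_{i+1}\}$ queries.

The recorded bits determine the replies, and hence the queries. A 1 in $W_i$ together with a 0 in $W_{i+1}$ is consistent with $O_k$ only if $k=i$. Thus these strings of lengths $e_i$ form a prefix code, and Kraft's inequality gives $\sum_i2^{-e_i}\le1$.

Finally, $N(C2^{i+1})\ge e_i+i-1$. Grouping terms,
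$$\sum_{n\ge4C}2^{-N(n)}\le\sum_{i\ge1}C2^{i+1}\,2^{1-i-e_i}\le4C.\qquad∎$$

**Proof of Theorem 5(a).** Again take $x=0$, $d=1$ and $\alpha_0=1$. Let $J=\lfloor\lambda/\lg5\rfloor$. The claim is trivial if $J=0$. Otherwise put $t_i=2^{-5^i}\ge1-\rho$ for $1\le i\le J$, and $\varepsilon=t_J^4$.

Define $\chi$ by $\chi(0)=0$ and $\chi'(p)=\min\{1,(1-p/\varepsilon)_+\}$. For $t=t_i$, set
$$P_t(\alpha)=\alpha^2-\alpha+t(\alpha-1+t)_+^2,\qquad F_t(\alpha)=-c\alpha+(1-c)\chi(P_t(\alpha)).$$
Since $\chi$ is concave and $0\le\chi'\le1$, the function $F_t$ is upper smooth with $L=2(1-c)(1+t)$. Also $F_t(0)=0$ and $F_t'(0)=-1$. Hence $\bar\alpha=1/(1+t)$, $\kappa\le2$, and $\rho\bar\alpha>1-2t$.

A step-size is feasible exactly when $P_t(\alpha)\le0$. The function $P_t$ increases on $[1/2,\infty)$, and
$$P_t(1-t^4)\ge-t^4+t(t-t^4)^2\ge t^4\ge\varepsilon.$$
So every accurate step-size for $F_{t_i}$ lies in the window $(1-2t_i,1-t_i^4)$. These windows are disjoint, since $2t_{i+1}\le t_i^4$.

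To the left of its window, $F_{t_i}$ equals $-c\alpha+(1-c)\chi(\alpha^2-\alpha)$. To the right, it equals $-c\alpha+(1-c)\varepsilon/2$. Neither expression depends on $i$. A query therefore splits the remaining instances into at most one singleton and two groups, with identical replies within each group. By induction, $q$ queries can distinguish at most $2^{q+1}-1$ instances. Thus $q\ge\lg(J+1)-1\ge\lg\lambda-3$. ∎

**Proof of Theorem 5(b).** Take $y=0$ and $\alpha_0=1$. Let $C(L,\omega)$ be the closed cone in $\mathbb R^2$ of half-angle $\omega$ about the ray through $(L,1)$. Set
$$\mu_j=2^{-8j},\qquad\omega_0=\tfrac12,\qquad\Delta_j=\frac{\mu_j\omega_j^2}{32},\qquad\omega_{j+1}=\frac{\Delta_j}{32}.$$
Then $\lg(1/\omega_j)=19\cdot2^j-8j-18$ and $\sum_j2\Delta_j<1$.

We build a binary tree. A node at depth $j$ is a pair $(L,h)$, where $L\in[1,2]$ and $h$ is convex with $L$-Lipschitz gradient. With $C=C(L,\omega_j)$, we require
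$$h=0\text{ on }C,\qquad h\ge\frac{\mu_j}2\operatorname{dist}(\cdot,C)^2.\tag{7}$$
The node's *window* is $C(L,2\omega_j)$, and its objective is
$$f(x)=-x_2+\tfrac L2\|x\|^2-h(x).$$
This function is convex and upper $L$-smooth, with $f(0)=0$, $\nabla f(0)=(0,-1)$ and $\kappa=L\le2$.

*Step 1: accurate step-sizes.* For $\alpha>1/L\ge1/2$, we have $p_\alpha=(1,\alpha)$. Feasibility of $\alpha$ would mean
$$h(p_\alpha)\ge\tfrac L2(\alpha-1/L)(\alpha+1/\alpha).$$
But $h$ and $\nabla h$ vanish at $(1,1/L)\in C$, so $h(p_\alpha)\le\frac L2(\alpha-1/L)^2$. Hence $\alpha$ is infeasible, and all accurate step-sizes lie in $[\rho/L,1/L]$.

*Step 2: the tree.* The root has $L=1$ and $h=\frac12\operatorname{dist}(\cdot,C(1,\omega_0))^2$. A node $(L,h)$ at depth $j$ has one child for each $\Delta\in\{\Delta_j,2\Delta_j\}$, defined by
$$\tilde L=L+\Delta,\qquad\tilde C=C(\tilde L,\omega_{j+1}),\qquad\hat h=h+\tfrac\Delta2\|\cdot\|^2,\qquad\tilde h(x)=\min_{z\in\tilde C}\hat h(x-z).$$
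For $L\in[1,2]$, the angle of the axis changes at a rate between $1/5$ and $1/2$. So both child windows lie in $C(L,\omega_j/2)$. They meet only at the origin, because $\Delta_j/5>4\omega_{j+1}$.

The function $\tilde h$ is convex and vanishes on $\tilde C$. If $z$ attains the minimum at $x$, then
$$\tilde h(x+e)\le\tilde h(x)+\langle\nabla\hat h(x-z),e\rangle+\tfrac{\tilde L}2\|e\|^2.$$
Together with convexity, this shows that $\tilde h$ has an $\tilde L$-Lipschitz gradient.

To check the growth bound in (7), take $z\in\tilde C$ and $w=x-z$. The projection of $w$ on $C$ has norm at most $\|w\|$ and lies within angle $2\omega_j$ of $\tilde C$. Thus
$$\operatorname{dist}(x,\tilde C)\le\operatorname{dist}(w,\tilde C)\le\operatorname{dist}(w,C)+2\omega_j\|w\|.$$
By Cauchy–Schwarz and (7),
$$\operatorname{dist}(x,\tilde C)^2\le\Big(\frac1{\mu_j}+\frac{4\omega_j^2}{\Delta_j}\Big)2\hat h(w)=\frac{129}{\mu_j}\,2\hat h(w)\le\frac{2\hat h(w)}{\mu_{j+1}}.$$
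Minimizing over $z$ proves (7) for the child.

*Step 3: a child agrees with its parent outside the parent's window.* Let $x\notin C(L,2\omega_j)$, so that $\operatorname{dist}(x,C)\ge\omega_j\|x\|/2$. Put $\xi=\nabla h(x)$. Convexity gives $\langle\xi,x-w\rangle\ge h(x)$ for all $w\in C$. Since $C$ is a cone, $\langle\xi,w\rangle\le0$ on $C$. Taking $w$ to be the projection of $x$ and using (7) gives $\|\xi\|\ge\mu_j\omega_j\|x\|/4$.

For a unit vector $z\in\tilde C$, the ball of radius $\omega_j/4$ about $z$ lies in $C$. Therefore
$$\langle\xi,z\rangle\le-\frac{\omega_j}4\|\xi\|\le-2\Delta_j\|x\|.$$
So $\langle\nabla\hat h(x),z\rangle\le0$ for all $z\in\tilde C$, and convexity gives $\tilde h(x)=\hat h(x)$. The two objectives thus coincide on the open complement of the parent's window.

*Step 4: the adversary.* Start at the root. At each query, move to a child whose window does not contain the query, and reply according to that child. For a query at the origin, either child will do. The windows are nested, so by Step 3 all earlier replies remain valid.

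Suppose the procedure stops after $q$ queries. Both children of the current node are consistent with all replies. Their constants are $L'$ and $L''=L'+\Delta_q\le2$. By Step 1, a common accurate step-size requires $\rho/L'\le1/L''$. Hence
$$1-\rho\ge\Delta_q/2>\omega_{q+1}>2^{-38\cdot2^q},$$
which gives $q>\lambda-\lg38>\lambda-6$. ∎

### A.6 Convergence results

**Proof of Corollary 2.** For $d=-\nabla F(x)$ and $c=1/2$, we have $\bar\alpha=1/L$. By Theorem 1, every returned step-size is at least $1/L$. The rest is the standard analysis.

For a gradient step of size $\alpha$ from $x_j$, the Armijo condition and convexity give
$$2\alpha\,(F(x_{j+1})-F(x^*))\le\|x_j-x^*\|^2-\|x_{j+1}-x^*\|^2.$$
Summing over $j<k$, and using that $F(x_j)$ decreases, proves the first bound.

Under strong convexity, $\|\nabla F(x_j)\|^2\ge2m(F(x_j)-F(x^*))$. The Armijo condition then gives the factor $1-m\alpha\le1-m/L$.

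For FISTA with nonincreasing step-sizes $\alpha_k$ that satisfy the descent lemma, Beck and Teboulle (2009, Lemmas 4.1–4.3 and the proof of Theorem 4.4) show that
$$F(x_k)-F(x^*)\le\frac{2\|x_0-x^*\|^2}{\alpha_k(k+1)^2}.$$
When $\psi=0$, that criterion is the Armijo condition with $c=1/2$ at the extrapolated point. Starting each call from the previous output makes the step-sizes nonincreasing, and $\alpha_k\ge1/L$ gives the stated bound. ∎
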